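# A Sharp 5/6 Law for the Regularized CQ Method with Nonincreasing Parameters

Claude

*Autonomous unpublished manuscript*

The minimum norm solution of a consistent split feasibility problem (SFP) can be approached along the Tikhonov path, or by a single-step method that takes one projected gradient step for each value $\alpha_n$ of the regularization parameter. We compare the speeds of these two methods in Hilbert spaces. We assume that $\{\alpha_n\}$ is nonincreasing and does not decay too fast, and that the step sizes stay away from their upper limit. If the path converges at a rate $\omega(t)$, at best linear in $t$, then the iterates converge at the rate $\omega(\alpha_n)^{5/6}$. For constant steps and $\alpha_n=c/(n+\nu)$ with $c$ large enough, this is the exact worst-case order. We also prove that the full rate $\omega(\alpha_n)$ is always attained if and only if the parameters are locally close, in mean square, to a staircase with a bounded number of levels.

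## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1.1}$$

We always suppose that $\Gamma\neq\emptyset$, and we write $\hat x$ for its element of least norm. Byrne's CQ algorithm [2] is the projected gradient method for $f(x)=\frac12\|(I-P_Q)Ax\|^2$. It converges weakly, but it need not converge in norm [3], even with momentum [4]. Tikhonov regularization removes this defect. For $t>0$, put

$$f_t(x)=f(x)+\frac t2\|x\|^2,\qquad z_t=\operatorname*{argmin}_{x\in C}f_t(x). \tag{1.2}$$

Then $z_t\to\hat x$ as $t\to0$; see [5, 6]. Since each $z_t$ is defined implicitly, Xu [5] studied the single-step method

$$x_{n+1}=P_C\big((1-\alpha_n\gamma_n)x_n-\gamma_nA^*(I-P_Q)Ax_n\big), \tag{1.3}$$

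which belongs to the iterative regularization methods of [7, 8]. His strong convergence theorem needs vanishing steps and slowly varying parameters. Yao, Wu, and Liou [6] allowed nonvanishing steps and asked of $\{\alpha_n\}$ only that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. They also proved convergence of the implicit method. Their two theorems give the same limit, which raises the question whether (1.3) reaches that limit as fast as the path does.

Earlier work answers parts of this question. Rates for the constrained path under source conditions go back to Neubauer [9]. Rates for related iterative schemes have been derived directly from source conditions [10, 11]. One can also track the path [12], but this involves its length, which may be infinite for a smooth convex objective in the plane [13]. The continuous-time theorem of [14] avoids the length but gives no rate. Körnlein [15] transfers rates of metastability from the path to Halpern's iteration. The recent estimates for anchored methods in [16, 17] concern residuals. We know of no earlier sharp comparison of $\|x_n-\hat x\|$ with $\|z_t-\hat x\|$ for the (SFP).

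We give such a comparison under conditions (A1)–(A3) of Section 2. These say that $\{\alpha_n\}$ is nonincreasing and does not decay too fast, and that $\gamma_n(\|A\|^2+2\alpha_n)$ stays away from $2$. Suppose that $\|z_t-\hat x\|=O(\omega(t))$, where $\omega$ is a rate function such as $t^\mu$ with $0<\mu\le1$. Every consistent (SFP) has a rate function. We prove the following.

(i) The iterates satisfy $\|x_n-\hat x\|=O(\omega(\alpha_n)^{5/6})$ (Theorem 3.1).

(ii) For constant steps and $\alpha_n=c(n+\nu)^{-a}$ with $0<a\le 1$, the worst-case error has the exact order $\omega(\alpha_n)+\omega(\alpha_n)^{5/6}n^{-(1-a)/3}$ (Theorem 3.4). Hence $5/6$ is sharp for every $\omega$.

(iii) The rate $O(\omega(\alpha_n))$ holds on all such problems exactly when the parameters satisfy an explicit staircase condition (Theorem 3.6).

For example, take constant steps and problems with $\|z_t-\hat x\|=O(t)$. For large $c$, the usual choice $\alpha_n=c/(n+\nu)$ has worst-case error of order $n^{-5/6}$. Rounding $n+\nu$ down to a power of two improves this to $n^{-1}$. No sequence satisfying our conditions and $\alpha_{n+1}/\alpha_n\to1$ does as well (Corollary 3.7). Thus the irregular sequences admitted in [6] are needed for optimal speed.

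That an exact dyadic staircase loses nothing is an easy consequence of contractivity, and is the usual idea behind continuation methods. The new points are the loss for other sequences, its exact size for power sequences, and the criterion. An advantage of staircase *step sizes* is known in the different setting of stochastic least squares [18].

## 2. Preliminaries

For a nonempty closed convex set $K$, the metric projection satisfies

$$\langle x-P_Kx,\,y-P_Kx\rangle\le0,\qquad y\in K. \tag{2.1}$$

We assume $\|A\|\le1$. This is only a normalization: for $L>0$, replacing $(A,Q,\alpha_n,\gamma_n)$ by $(A/L,Q/L,\alpha_n/L^2,L^2\gamma_n)$ leaves the iterates unchanged. We write

$$Rx=(I-P_Q)Ax,\qquad d_t=\|Rz_t\|,\qquad g_t(x)=\sqrt{2\big(f_t(x)-f_t(z_t)\big)}\quad(x\in C).$$

The function $f$ is convex, and $\nabla f=A^*R$ is $\|A\|^2$-Lipschitz.

A *rate function* is a nondecreasing map $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(0+)=0$, $\omega(1)=1$, and $\omega(t)/t$ is nonincreasing. It satisfies

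$$\omega(s)\min\{1,t/s\}\le\omega(t),\qquad s,t>0. \tag{2.2}$$

In particular, $t\le\omega(t)\le1$ on $(0,1]$. Every consistent (SFP) satisfies $\|z_t-\hat x\|=O(\omega(t))$ for some rate function. Indeed, the path is bounded and tends to $\hat x$, so, unless it is constant, one may normalize the function $t\mapsto\sup_{s>0}\|z_s-\hat x\|\min\{1,t/s\}$.

Fix a rate function $\omega$ and put

$$\omega_n=\omega(\alpha_n),\qquad \lambda_n=\alpha_n\gamma_n,\qquad \Lambda(m,n)=\sum_{k=m}^{n-1}\lambda_k .$$

Our first two control conditions are:

(A1) $1/4\ge\alpha_0\ge\alpha_1\ge\cdots>0$, $\alpha_n\to0$, and $\sum_n\lambda_n=\infty$;

(A2) $\gamma_n>0$ and $\gamma_n(1+2\alpha_n)\le2-\kappa$ for some $\kappa\in(0,1]$.

They imply $\gamma_n\le2$ and $\lambda_n\le1/3$. Fix $n_0$ with $\Lambda(1,n_0)\ge1$. For $n\ge n_0$, let $m(n)$ be the largest $m$ with $\Lambda(m,n)\ge1$, and define

$$W_n=\{m(n),\dots,n-1\},\qquad \delta_n=\ln(\alpha_{m(n)}/\alpha_n).$$

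Then $m(n)\ge1$ and $1\le\sum_{k\in W_n}\lambda_k\le4/3$.

Call a positive sequence $\{e_n\}$ *slow* if there are $D\ge1$ and $\theta\in(0,1)$ such that

$$e_m\le De_n\exp(\theta\Lambda(m,n)),\qquad m\le n. \tag{2.3}$$

Our last condition is:

(A3) $\{\omega_n\}$ is slow, and $B:=\sup_{n\ge n_0}\alpha_{m(n)}/\alpha_n<\infty$.

If $\{\alpha_n\}$ is slow, then (A3) holds for every $\omega$, by (2.2). With a constant step $\gamma$, this covers $\alpha_n=c(n+\nu)^{-a}$ when $0<a<1$, and also when $a=1$ and $c\gamma>1$. Some restriction of this kind is unavoidable: for $A=0$, $C=H_1$, and $Q=\{0\}$, the error is $\|x_0\|\prod_{k<n}(1-\lambda_k)$.

Let $\mathcal P(\omega)$ be the class of consistent problems, together with initial points, such that

$$\|A\|\le1,\quad \|\hat x\|\le1,\quad \|x_0\|\le1,\quad \|z_t-\hat x\|\le\omega(t)\ \ (t>0).$$

The worst-case error of (1.3) is

$$E_n=\sup_{\mathcal P(\omega)}\|x_n-\hat x\|. \tag{2.4}$$

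Dilating $C$, $Q$, and $x_0$ by a common factor dilates $\hat x$, $z_t$, and $x_n$ by that factor. Hence every problem with $\|A\|\le1$ and $\|z_t-\hat x\|=O(\omega(t))$, with any $x_0$, has a dilate in $\mathcal P(\omega)$.

Constants implied by $\lesssim$, $\gtrsim$, and $\asymp$ may depend on $\omega$ and the control sequences. They do not depend on $n$ or on the member of $\mathcal P(\omega)$.

**Lemma 2.1.** *Let $0<s\le t$ and $x\in C$. Then*

(a) $\|z_t\|\le\|\hat x\|$ *and* $d_t^2\le2t\|\hat x\|\,\|z_t-\hat x\|$;

(b) $\|Rx-Rz_t\|\le g_t(x)$;

(c) $g_s(x)\le g_t(x)+(1-s/t)\,d_t$.

*Proof.* The inequality $f_t(z_t)\le f_t(\hat x)$ reads $d_t^2\le t(\|\hat x\|^2-\|z_t\|^2)$, which gives (a).

By (2.1) for $Q$, we have $\langle Rz_t,A(x-z_t)\rangle\le\langle Rz_t,Rx-Rz_t\rangle$. Therefore

$$f_t(x)-f_t(z_t)\ge\langle\nabla f_t(z_t),x-z_t\rangle+\tfrac12\|Rx-Rz_t\|^2 .$$

The inner product is nonnegative by optimality of $z_t$, so (b) follows.

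For (c), put $q=s/t$ and $g=g_t(x)$. Since $f_s=qf_t+(1-q)f$,

$$g_s(x)^2=qg^2+(1-q)\|Rx\|^2-\big[q\,g_t(z_s)^2+(1-q)d_s^2\big].$$

By (b), $\|Rx\|\le g+d_t$, and the bracket is at least $q(d_t-d_s)^2+(1-q)d_s^2\ge q(1-q)d_t^2$. Thus

$$g_s(x)^2\le qg^2+(1-q)(g+d_t)^2-q(1-q)d_t^2=\big(g+(1-q)d_t\big)^2.\qquad\square$$

In the next lemma, (a) is the contraction estimate of [6], and (c) consists of standard projected gradient inequalities.

**Lemma 2.2.** *Let $\alpha,\gamma>0$ satisfy $\gamma(1+2\alpha)\le2-\kappa$. Put $\lambda=\alpha\gamma$ and $T=P_C(I-\gamma\nabla f_\alpha)$.*

(a) *$T$ is $(1-\lambda)$-Lipschitz.*

(b) *For $x\in H_1$ and $t>0$,*

$$\|Tx-z_t\|^2\le(1-\lambda)^2\|x-z_t\|^2+\kappa^{-1}\gamma(1-\alpha/t)^2d_t^2 .$$

(c) *For $x\in C$ and $u=\|Tx-x\|$,*

$$\kappa u^2\le\gamma\big(g_\alpha(x)^2-g_\alpha(Tx)^2\big),\qquad \|Tx-z_\alpha\|^2\le\|x-z_\alpha\|^2-\gamma g_\alpha(Tx)^2+u^2 .$$

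*Proof.* Suppose that $h\in H_1$, $y\in H_2$, and $\eta\ge0$ satisfy $\langle Ah,y\rangle\ge\|y\|^2-\eta\|y\|$. Since $2(1-\lambda)-\gamma\ge\kappa$,

$$\begin{aligned}\|(1-\lambda)h-\gamma A^*y\|^2&\le(1-\lambda)^2\|h\|^2-\gamma\kappa\|y\|^2+2\gamma\eta\|y\|\\&\le(1-\lambda)^2\|h\|^2+\gamma\eta^2/\kappa .\end{aligned} \tag{2.5}$$

For $q\ge0$, take $h=x-x'$ and $y=Rx-qRx'$. By (2.1), $\langle P_QAx-P_QAx',y\rangle\ge0$, so $\langle Ah,y\rangle\ge\langle Rx-Rx',y\rangle$. Hence (2.5) applies with $\eta=|1-q|\,\|Rx'\|$. The choice $q=1$ gives (a). For (b), choose $x'=z_t$ and $q=\alpha/t$, and use

$$z_t=P_C\big(z_t-\gamma q\nabla f_t(z_t)\big)=P_C\big((1-\lambda)z_t-\gamma qA^*Rz_t\big).$$

For $x'\in C$, convexity, the $(1+\alpha)$-Lipschitz continuity of $\nabla f_\alpha$, and (2.1) give

$$\begin{aligned}2\gamma\big(f_\alpha(Tx)-f_\alpha(x')\big)&\le2\gamma\langle\nabla f_\alpha(x),Tx-x'\rangle+\gamma(1+\alpha)u^2\\&\le\|x-x'\|^2-\|Tx-x'\|^2+(1-\kappa)u^2 .\end{aligned}$$

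Taking $x'=x$ and $x'=z_\alpha$ proves (c). $\square$

We write $T_k$ for the mapping $T$ with parameters $\alpha_k,\gamma_k$.

**Lemma 2.3.** *Let $\{e_n\}$ be slow, and let $u_n\ge0$ satisfy*

$$u_n\le\exp(-\Lambda(m(n),n))\,u_{m(n)}+e_n,\qquad n\ge n_0 .$$

*Then $u_n=O(e_n)$.*

*Proof.* Put $k_0=n$ and $k_{j+1}=m(k_j)$, stopping at the first $J$ with $k_J<n_0$. Then $\Lambda(k_j,n)\ge j$. With $K=\max\{1,\max_{k<n_0}u_k/e_k\}$, iteration and (2.3) give

$$u_n\le K\sum_{j=0}^J\exp(-\Lambda(k_j,n))\,e_{k_j}\le KDe_n\sum_{j\ge0}\exp(-(1-\theta)j).\qquad\square$$

**Lemma 2.4.** *Under (A1) and (A2), we have $\omega_n/2\le E_n\le2$. Moreover, if $e_n>0$ and $\|x_n-\hat x\|=O(e_n)$ for each member of $\mathcal P(\omega)$, then $E_n=O(e_n)$.*

*Proof.* Since $\|T_k\hat x-\hat x\|\le\lambda_k\|\hat x\|$, Lemma 2.2(a) gives $E_n\le2$ by induction.

For the lower bound, take $H_1=H_2=C=\mathbb R$, $A=\sqrt{\alpha_n}$, $Q=\{A\omega_n\}$, and $x_0=0$. Then $\hat x=\omega_n$, and $|z_t-\hat x|=\omega_nt/(t+\alpha_n)\le\omega(t)$ by (2.2). The recursion

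$$x_{k+1}=\big(1-\gamma_k(\alpha_k+\alpha_n)\big)x_k+\gamma_k\alpha_n\hat x$$

preserves the inequality $x_k\le\hat x/2$ while $k<n$. Hence $E_n\ge\omega_n/2$.

Suppose that $E_n/e_n$ is unbounded. For each $j\ge1$, choose a member of $\mathcal P(\omega)$ whose error at some time $n_j$ exceeds $4^je_{n_j}$, and dilate it by $2^{-j}$. Form the Hilbert direct sum of these problems. Its minimum norm solution, path, and iterates are computed componentwise. It therefore belongs to $\mathcal P(\omega)$, and its error at time $n_j$ exceeds $2^je_{n_j}$ for every $j$. $\square$

## 3. Main Results

We begin with the upper bound.

**Theorem 3.1.** *Assume (A1)–(A3). Then $E_n=O(\omega_n^{5/6})$. In particular, for every consistent (SFP) with $\|A\|\le1$ and $\|z_t-\hat x\|=O(\omega(t))$, and for every $x_0$, the sequence (1.3) satisfies*

$$\|x_n-\hat x\|=O\big(\omega(\alpha_n)^{5/6}\big).$$

*Proof.* Fix a member of $\mathcal P(\omega)$ and $n\ge n_0$. Put $m=m(n)$ and $\varepsilon=\omega_m$. We first follow the orbit that starts on the path:

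$$y_m=z_{\alpha_m},\qquad y_{k+1}=T_ky_k .$$

All sums below are over $W_n$. Set

$$p_k=g_{\alpha_k}(y_k),\qquad q_k=g_{\alpha_k}(y_{k+1}),\qquad u_k=\|y_{k+1}-y_k\|,$$

$$V=\sum\Big(1-\frac{\alpha_{k+1}}{\alpha_k}\Big)d_{\alpha_k},\qquad M=\sum\gamma_k,\qquad Y=\sum\gamma_kq_k^2 .$$

We have $p_m=0$. Lemmas 2.2(c) and 2.1(c) give $q_k\le p_k$ and $p_{k+1}\le q_k+(1-\alpha_{k+1}/\alpha_k)d_{\alpha_k}$. Consequently,

$$p_k\le V,\qquad \sum(p_k-q_k)\le V. \tag{3.1}$$

By Lemma 2.2(c),

$$\kappa u_k^2\le\gamma_k(p_k^2-q_k^2)=\gamma_k(p_k-q_k)^2+2\gamma_kq_k(p_k-q_k).$$

Using $\gamma_k\le2$, (3.1), and the Cauchy–Schwarz inequality twice, we obtain

$$\begin{aligned}\kappa\sum u_k^2&\le4V^2,\\ \sqrt\kappa\sum u_k&\le\sqrt2\,V+\sqrt{2V}\Big(\sum\gamma_kq_k\Big)^{1/2}\le\sqrt2\,V+\sqrt{2V}\,(MY)^{1/4}.\end{aligned} \tag{3.2}$$

Since $\|z_{\alpha_k}-\hat x\|\le\varepsilon$, the second inequality in Lemma 2.2(c) gives

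$$\begin{aligned}\|y_{k+1}-\hat x\|^2-\|y_k-\hat x\|^2&=\|y_{k+1}-z_{\alpha_k}\|^2-\|y_k-z_{\alpha_k}\|^2+2\langle y_{k+1}-y_k,z_{\alpha_k}-\hat x\rangle\\&\le-\gamma_kq_k^2+u_k^2+2\varepsilon u_k .\end{aligned}$$

Summing and inserting (3.2), we get

$$\|y_n-\hat x\|^2\le\big(\varepsilon+2V/\sqrt\kappa\big)^2+\sqrt{8/\kappa}\;\varepsilon V^{1/2}M^{1/4}Y^{1/4}-Y .$$

Now $sY^{1/4}-Y\le s^{4/3}$ for all $s\ge0$. Also, by Lemma 2.2(a),

$$\|x_n-y_n\|\le\exp(-\Lambda(m,n))\big(\|x_m-\hat x\|+\varepsilon\big).$$

Together these yield

$$\|x_n-\hat x\|\le\exp(-\Lambda(m,n))\|x_m-\hat x\|+2\varepsilon+\frac{2V}{\sqrt\kappa}+\frac{2}{\kappa^{1/3}}\,\varepsilon^{2/3}V^{1/3}M^{1/6}. \tag{3.3}$$

By Lemma 2.1(a), $V\le\delta_n\sqrt{2\alpha_m\varepsilon}$. Furthermore,

$$M\le\frac{4B}{3\alpha_m},\qquad \alpha_m\le\varepsilon\le B\omega_n,\qquad \delta_n\le\ln B .$$

Hence there is a constant $K$ such that

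$$E_n\le\exp(-\Lambda(m(n),n))\,E_{m(n)}+K\big(\omega_n+\omega_n^{5/6}\delta_n^{1/3}\big). \tag{3.4}$$

The last term is $O(\omega_n^{5/6})$, and $\{\omega_n^{5/6}\}$ is slow. Lemma 2.3 finishes the proof. $\square$

*Remark 3.2.* There is no loss in two classical situations, still under (A1)–(A3).

First, let $C=H_1$ and let $Q$ be a point. The formula $z_t-\hat x=-t(A^*A+tI)^{-1}\hat x$ gives $\|z_s-z_t\|\le(1-s/t)\|z_t-\hat x\|$ for $s\le t$. Thus $\sum_{k\in W_n}\|z_{\alpha_{k+1}}-z_{\alpha_k}\|=O(\omega_n)$, and Lemmas 2.2(a) and 2.3 give the rate $O(\omega_n)$.

Second, let $\omega(t)=\sqrt t$ and $d_t=O(t)$, as happens under the standard source condition [9]. Then $V=O(\alpha_n)$, and (3.3) gives the rate $O(\sqrt{\alpha_n})$.

We now show that the loss does occur. The idea is to make the path leave $\hat x$ briefly in many orthogonal directions, one direction for each of several ranges of $t$. The iterate follows every excursion outward. On the way back it is moved only by the weak factors $1-\lambda_k$, so the excursions accumulate.

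Fix $n\ge n_0$, and put

$$\beta=\alpha_{m(n)},\qquad \varepsilon=\omega(\beta),\qquad \bar\alpha_k=\alpha_k/\beta\in[1/B,1]\quad(k\in W_n).$$

A *band* is a pair $(c,r)$ with $c\in\{\bar\alpha_k:k\in W_n\}$ and $0<r\le c/100$. Its *mass* is

$$h=\sum\{\lambda_k: k\in W_n,\ |\bar\alpha_k-c|\le r\},$$

and its *enlargement* is the interval $[c-100r,c+100r]$. A family of bands is *separated* if the enlargements are pairwise disjoint.

**Proposition 3.3.** *Assume (A1)–(A3). For every $n\ge n_0$ and every separated family of bands $(c_i,r_i)$ with masses $h_i$,*

$$E_n^2\gtrsim\varepsilon^2\Big(1+\sum_i\min\{1,\,r_i^2h_i/\varepsilon\}\Big). \tag{3.5}$$

*The implied constant depends only on $B$.*

*Proof.* Lemma 2.4 gives $E_n\ge\varepsilon/(2B)$. The enlargements lie in $[0,2]$, so $\sum r_i\le1/100$. Hence the bands with $r_ih_i<10\varepsilon$ contribute at most $1/10$ to the sum in (3.5), and we discard them. If none remain, we are done. Otherwise number the rest $1,\dots,N$. Since $h_i\le4/3$ and $r_i\le1/100$, we have

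$$r_ih_i\ge10\varepsilon,\qquad r_i\ge5\varepsilon,\qquad h_i\ge1000\varepsilon,\qquad \varepsilon\ge\beta . \tag{3.6}$$

*Step 1: the problem.* Let $\varphi(\sigma)=\sigma+\sigma^2$ for $\sigma\ge0$, and $\varphi(\sigma)=0$ for $\sigma<0$. On $(0,1/2]$, the function $\varphi\varphi'=\sigma+3\sigma^2+2\sigma^3$ is at most $3\sigma$ and has derivative between $1$ and $6$. It equals $3/2$ at $\sigma=1/2$. Define $\sigma_i\in(0,1/2)$ by $\varphi(\sigma_i)\varphi'(\sigma_i)=c_i$, and put

$$s_i=\varphi'(\sigma_i)\ge1,\quad b_i=16r_i,\quad Z_i=[\sigma_i-b_i,\sigma_i+b_i],\quad \rho_i=\min\{\varepsilon,\,b_i\sqrt{\varepsilon h_i}\}.$$

We have $\sigma_i\ge c_i/3$ and $|\sigma_i-\sigma_j|\ge|c_i-c_j|/6$. Thus the intervals $Z_i$ are pairwise disjoint and lie in $[1/(6B),1]$.

As in classical lower complexity bounds [19], we use a maximum of affine functions with a separate coordinate for each. Let $\ell_i(\sigma)=\varphi(\sigma_i)+s_i(\sigma-\sigma_i)$. For $(\sigma,v)\in\mathbb R\times\mathbb R^N$, define

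$$L_i(\sigma,v)=\ell_i(\sigma)+b_i^2(1-v_i/\rho_i),\qquad \Psi=\max\{\varphi,L_1,\dots,L_N\}.$$

The function $\Psi$ is convex, nonnegative, and nondecreasing in $\sigma$. The difference $\varphi-\ell_i$ equals $(\sigma-\sigma_i)^2$ for $\sigma\ge0$ and exceeds $b_i^2$ for $\sigma\le0$. Therefore, when $v\ge0$,

$$L_i(\sigma,v)=\Psi(\sigma,v)\quad\Longrightarrow\quad\sigma\in Z_i\ \text{ and }\ v_i\le\rho_i . \tag{3.7}$$

Write the points of $H_1=\mathbb R\times\mathbb R^N$ as $x=(\tau-1,w)$. Let $H_2=H_1\times\mathbb R$, $Ax=\frac12(x,0)$, $x_0=0$, and

$$C=\{x:0\le\tau\le5\varepsilon\},\qquad Q=\tfrac12\big\{(\varepsilon\sigma-1,v,\xi):\ \xi\ge2\sqrt{\beta\varepsilon}\,\Psi(\sigma,v)\big\}.$$

A point of $C$ is a solution exactly when $\Psi(\tau/\varepsilon,w)=0$, which forces $\tau=0$. Since $\Psi(0,0)=0$, we get $\hat x=(-1,0)$. Moreover,

$$f(x)=\tfrac18\min_{\sigma,v}\big\{(\tau-\varepsilon\sigma)^2+\|w-v\|^2+4\beta\varepsilon\Psi(\sigma,v)^2\big\}.$$

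From now on $(\sigma,v)$ denotes the minimizer associated with $x$, and $\Psi$ denotes the value there. Put $F=\partial f/\partial\tau$ and $G_i=-\partial f/\partial w_i$. The formula $\nabla f=A^*R$ and the optimality conditions give

$$\tau=\varepsilon\sigma+4F,\quad v_i=w_i+4G_i,\quad F=\beta\Psi\zeta,\quad G_i=\vartheta_i\,\beta\varepsilon\Psi b_i^2/\rho_i . \tag{3.8}$$

Here $\zeta\ge0$ is a convex combination of the $\sigma$-slopes of the functions attaining the maximum $\Psi$, and $\vartheta_i\in[0,1]$ is the weight of $L_i$ in that combination. In particular, $F\ge0$ and $G_i\ge0$, and $w\ge0$ implies $v\ge0$. Also $F\ge\beta\sigma$, because $\Psi\ge\sigma$ and $\zeta\ge1$ when $\sigma>0$.

*Step 2: the path.* Let $z_t=(\tau-1,w)$. Optimality gives $tw_i=G_i\ge0$. By (3.7), at most one $w_i$ is nonzero. In that case $w_i\le v_i\le\varepsilon$ and $\tau\ge\varepsilon\sigma\ge\varepsilon/(6B)$. Hence $\|w\|\le6B\tau$.

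If $\tau>0$, optimality also gives $F\le t(1-\tau)\le t$. Therefore

$$\tau\le(\varepsilon/\beta+4)F\le5\varepsilon t/\beta .$$

Since $\tau\le5\varepsilon$ as well, (2.2) shows that

$$\|z_t-\hat x\|\le35B\,\omega(t),\qquad t>0. \tag{3.9}$$

*Step 3: the first coordinate of the iterates.* Method (1.3) becomes

$$\begin{aligned}\tau_{k+1}&=P_{[0,5\varepsilon]}\big(\tau_k-\gamma_k[F(x_k)-\alpha_k(1-\tau_k)]\big),\\ w_{k+1,i}&=(1-\lambda_k)w_{k,i}+\gamma_kG_i(x_k).\end{aligned} \tag{3.10}$$

Thus $w_k\ge0$ for all $k$, and $\tau_k\in[0,5\varepsilon]$ for $k\ge1$. Fix $i$, and consider any point with $w\ge0$.

If $\sigma\ge\sigma_i+8r_i$, then $\zeta\ge s_i$ by (3.7), and $\Psi\ge\varphi(\sigma_i)+8r_i$. Hence $F\ge\beta(c_i+4r_i)$.

If $\sigma\le\sigma_i-8r_i$, then $\zeta\le s_i$, and

$$\Psi\le\Psi(\sigma_i-8r_i,v)\le\ell_i(\sigma_i-8r_i)+b_i^2\le\varphi(\sigma_i)-4r_i .$$

Hence $F\le\beta(c_i-4r_i)$.

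Put $\tau^\pm=\varepsilon(\sigma_i\pm8r_i)+4\beta(c_i\pm4r_i)$ and $J=[\tau^-,\tau^+]$. Then $J\subset[0,5\varepsilon]$. Combining the last two observations with $\tau=\varepsilon\sigma+4F$, we find

$$\begin{aligned}\tau\ge\tau^+&\ \Longrightarrow\ F\ge\beta(c_i+4r_i),\\ \tau\le\tau^-&\ \Longrightarrow\ F\le\beta(c_i-4r_i),\\ \tau\in J&\ \Longrightarrow\ |\sigma-\sigma_i|\le b_i/2 .\end{aligned} \tag{3.11}$$

By (A1), the set $I=\{k\in W_n:|\bar\alpha_k-c_i|\le r_i\}$ consists of consecutive integers. For $k\in I$ and $\tau\in[0,5\varepsilon]$, (3.6) gives $|\alpha_k(1-\tau)-\beta c_i|\le2\beta r_i$. With $w=w_k$ fixed, the map

$$\tau\mapsto\tau-\gamma_k[F-\alpha_k(1-\tau)]$$

is nondecreasing, because $F$ is $\frac14$-Lipschitz and $\gamma_k/4+\lambda_k\le1$. By (3.11), it lowers each point of $[\tau^+,5\varepsilon]$, and raises each point of $[0,\tau^-]$, by at least $2r_i\lambda_k$. It follows that

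$$\operatorname{dist}(\tau_{k+1},J)\le\max\{0,\ \operatorname{dist}(\tau_k,J)-2r_i\lambda_k\},\qquad k\in I .$$

Let $I'=\{k\in I:\tau_k\in J\}$. The initial distance is at most $5\varepsilon$, and $\lambda_k\le2\beta$ on $W_n$. Hence, by (3.6),

$$\sum_{k\in I'}\lambda_k\ge h_i-\frac{5\varepsilon}{2r_i}-2\beta\ge\frac{h_i}2 . \tag{3.12}$$

*Step 4: accumulation.* Let $k\in I'$. By (3.11) and (3.7),

$$\frac1{6B}\le\Psi\le\varphi(0.58)+0.16^2<1 .$$

Since $16b_i^2\le1$, $\beta\le\varepsilon$, and $16\beta\le h_i$, we have $16\beta\varepsilon b_i^2\le\rho_i^2$. Thus (3.8) gives $4G_i(x_k)\le\rho_i/4$.

Suppose that $w_{k,i}\le\rho_i/4$. Then $v_i\le\rho_i/2$, so $L_i-\varphi\ge b_i^2/2-b_i^2/4>0$. Therefore $L_i$ alone attains the maximum, $\vartheta_i=1$, and

$$\gamma_kG_i(x_k)\ge\frac{\lambda_k\varepsilon b_i^2}{6B\rho_i}\ge\frac{\lambda_k\rho_i}{6Bh_i}. \tag{3.13}$$

So either $w_{k,i}>\rho_i/4$ for some $k\in I'$, or (3.13) holds throughout $I'$. Also $\prod_{k\in W_n}(1-\lambda_k)\ge4^{-4/3}\ge1/8$. In both cases, (3.10) and (3.12) give $w_{n,i}\ge\rho_i/(96B)$. Consequently,

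$$\|x_n-\hat x\|^2\ge\frac1{(96B)^2}\sum_i\rho_i^2\ge\frac{\varepsilon^2}{(96B)^2}\sum_i\min\{1,r_i^2h_i/\varepsilon\}.$$

By (3.9), dilation by $1/(35B)$ puts the problem in $\mathcal P(\omega)$. This proves (3.5). $\square$

For power sequences, the upper and lower bounds agree.

**Theorem 3.4.** *Let $\alpha_n=c(n+\nu)^{-a}$ and $\gamma_n=\gamma(n+\nu)^{-b}$, where $c,\gamma,\nu,a>0$, $b\ge0$, and $a+b\le1$. Assume (A1)–(A3). Then*

$$E_n\asymp\omega_n+\omega_n^{5/6}\,n^{-(1-a-b)/3}. \tag{3.14}$$

*In particular, $E_n\asymp\omega_n^{5/6}$ when $a+b=1$. Condition (A3) is automatic if $a+b<1$, or if $a+b=1$ and $c\gamma>a$.*

*Proof.* If $a+b<1$, then $k\lambda_k\to\infty$. Hence any positive sequence for which $e_m/e_n$ is bounded by a fixed power of $(n+\nu)/(m+\nu)$, for $m\le n$, is slow. If $a+b=1$, then $\Lambda(m,n)\ge c\gamma\ln\frac{n+\nu}{m+\nu}$. These facts prove the last assertion. Together with (A3), they also show that the right side of (3.14), with $n+\nu$ in place of $n$ in the last factor, is slow.

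Since $B<\infty$, we have $m(n)\asymp n$. Therefore, for $k\in W_n$,

$$\lambda_k\asymp n^{-a-b},\qquad |W_n|\asymp n^{a+b},\qquad \frac{\alpha_k-\alpha_{k+1}}{\beta}\asymp\frac1n,\qquad \delta_n\asymp n^{a+b-1}. \tag{3.15}$$

The upper bound now follows from (3.4) and Lemma 2.3.

For the lower bound, it suffices to consider large $n$. Put $r=(\varepsilon\delta_n)^{1/3}$. Then $r\to0$, and $r\gtrsim n^{-1/3}$ because $\varepsilon\ge\beta$. If $r>\delta_n$, then $\varepsilon^{5/6}\delta_n^{1/3}<\varepsilon$, and Lemma 2.4 suffices.

Suppose that $r\le\delta_n$. Take as centres the numbers $\bar\alpha_k$ for every $\lceil Krn\rceil$-th index of $W_n$, where $K$ is a large constant. By (3.15), this gives a separated family of $\gtrsim\delta_n/r$ bands of radius $r$. Each contains $\gtrsim rn$ of the numbers $\bar\alpha_k$, so its mass satisfies $h\gtrsim r/\delta_n$. Thus $r^2h\gtrsim\varepsilon$, and Proposition 3.3 gives

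$$E_n^2\gtrsim\varepsilon^2(1+\delta_n/r)=\varepsilon^2+\varepsilon^{5/3}\delta_n^{2/3}.$$

Since $\varepsilon\ge\omega_n$, this proves (3.14). $\square$

*Remark 3.5.* For constant steps and $\omega(t)=t^\mu$, Theorem 3.4 gives $E_n\asymp n^{-p}$ with

$$p=\min\Big\{a\mu,\ \frac{5a\mu}6+\frac{1-a}3\Big\}.$$

The rate of the path is inherited exactly when $a\le2/(2+\mu)$. The largest exponent available from such sequences is $\max\{5\mu/6,\ 2\mu/(2+\mu)\}$, which is less than $\mu$. By Lemma 2.4, allowing the constant to depend on the problem does not improve the order (3.14).

Next we determine which control sequences inherit the rate of the path.

**Theorem 3.6.** *Assume (A1)–(A3). The following statements are equivalent.*

(i) *For every consistent (SFP) with $\|A\|\le1$ and $\|z_t-\hat x\|=O(\omega(t))$, and for every $x_0$, we have $\|x_n-\hat x\|=O(\omega_n)$.*

(ii) *$E_n=O(\omega_n)$.*

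(iii) *There is a constant $K$ such that, for every $n\ge n_0$, some nonempty set $S_n$ of at most $K$ real numbers satisfies*

$$\sum_{k\in W_n}\alpha_k\gamma_k\operatorname{dist}(\alpha_k,S_n)^2\le K\alpha_n^2\,\omega(\alpha_n). \tag{3.16}$$

*Proof.* Statements (i) and (ii) are equivalent by dilation and Lemma 2.4.

Assume (iii), and write $m=m(n)$. Projecting $S_n$ onto $[\alpha_n,\alpha_m]$ preserves (3.16), so we may suppose that $S_n$ lies in this interval. For $k\in W_n$, let $t_k$ be the point of $S_n$ nearest to $\alpha_k$, taking the larger one in a tie. The sequence $\{t_k\}$ is nonincreasing. Hence $W_n$ splits into at most $K$ blocks of consecutive integers on which it is constant.

For a member of $\mathcal P(\omega)$, Lemmas 2.2(b) and 2.1(a) give

$$\|x_{k+1}-z_{t_k}\|^2\le(1-\lambda_k)^2\|x_k-z_{t_k}\|^2+\frac{2\omega_n}{\kappa\alpha_n^2}\,\lambda_k(\alpha_k-t_k)^2 .$$

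Here we used $\gamma_k\le\lambda_k/\alpha_n$ and $\omega(t_k)/t_k\le\omega_n/\alpha_n$. By (3.16), the last terms have sum at most $2K\omega_n^2/\kappa$. Thus, on each block $\{p,\dots,q-1\}$,

$$\|x_q-\hat x\|\le\exp(-\Lambda(p,q))\|x_p-\hat x\|+\big(2B+\sqrt{2K/\kappa}\big)\omega_n .$$

Combining these at most $K$ inequalities and applying Lemma 2.3 proves (ii).

Now assume (ii). By Proposition 3.3, there is $K_1$, independent of $n$, such that every separated family satisfies

$$\sum_i\min\{1,r_i^2h_i/\varepsilon\}\le K_1 . \tag{3.17}$$

Call a band *heavy* if $r^2h\ge\varepsilon$. For a fixed centre, $r^2h$ is nondecreasing and right-continuous in $r$. So each centre that has a heavy band has a smallest one.

Apply the usual greedy procedure to the finitely many enlargements of these smallest bands: select the interval with the least right endpoint, record that endpoint, delete all intervals containing it, and repeat. The selected intervals are disjoint, so by (3.17) at most $K_1$ points are recorded. Let $S$ consist of these points and $0$. Then $S$ meets the enlargement of every heavy band.

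We finish with a Whitney-type decomposition. Put $l_k=\operatorname{dist}(\bar\alpha_k,S)$, so that $l_k\le\bar\alpha_k$. If $l_k>0$, then $(\bar\alpha_k,l_k/200)$ is a band. Its enlargement misses $S$, so it is not heavy.

Fix $s\in S$ and a sign, and consider the indices $k\in W_n$ with $l_k>0$ and $\bar\alpha_k=s\pm l_k$. Let $q=1+1/200$. Put such an index in group $j\in\mathbb Z$ if $q^j\le l_k<q^{j+1}$. In each nonempty group choose one index $k$ and take its band $(\bar\alpha_k,l_k/200)$, with radius $r_j$ and mass $h_j$. All numbers $\bar\alpha_k$ of the group lie within $r_j$ of the centre, and therefore

$$\sum_{k\text{ in group }j}\lambda_kl_k^2\le400^2\,r_j^2h_j .$$

Since $q^{400}\ge3$, the bands whose indices $j$ lie in one residue class modulo $401$ form a separated family. None of them is heavy, so (3.17) gives $\sum_jr_j^2h_j\le401K_1\varepsilon$. Summing over $s$ and both signs, we obtain

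$$\sum_{k\in W_n}\lambda_kl_k^2\le2(K_1+1)\cdot401\cdot400^2K_1\,\varepsilon .$$

As $\beta\le B\alpha_n$ and $\varepsilon\le B\omega_n$, the sets $S_n=\beta S$ satisfy (iii). $\square$

We now return to the nonvanishing steps of [6].

**Corollary 3.7.** *Let $\omega(t)=t^\mu$ with $0<\mu\le1$. Assume (A1)–(A3) and $\underline\gamma:=\inf_n\gamma_n>0$.*

(a) *We always have $E_n\gtrsim n^{-\mu}$. The order $n^{-\mu}$ is attained if and only if $\alpha_n=O(1/n)$ and condition (iii) of Theorem 3.6 holds.*

(b) *It is attained by $\alpha_n=c\,2^{-\lfloor\log_2(n+\nu)\rfloor}$ with $c\underline\gamma>1$ and $\nu\ge8c$. For this sequence, (A1) and (A3) hold for every $\mu$.*

(c) *If it is attained, then*

$$\limsup_{n\to\infty}\,n^{1-\mu}\Big(1-\frac{\alpha_{n+1}}{\alpha_n}\Big)>0 . \tag{3.18}$$

*In particular, it is not attained when $\alpha_n-\alpha_{n+1}=O(\alpha_n^2)$, nor, for $\mu=1$, when $\alpha_{n+1}/\alpha_n\to1$.*

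*Proof.* We have $1\le\sum_{k\in W_n}\lambda_k\le2Bn\alpha_n$, so $\alpha_n\gtrsim1/n$. Part (a) follows from Lemma 2.4 and Theorem 3.6.

In (b), $c/(n+\nu)\le\alpha_n\le2c/(n+\nu)$. This gives (A1), and shows that $\{\alpha_n\}$ satisfies (2.3) with $D=2$ and $\theta=1/(c\underline\gamma)$. The sequence takes at most $1+\log_2B$ values on $W_n$, so the left side of (3.16) can be made zero.

In (c), we know that $\alpha_n\asymp1/n$, and hence $m(n)\asymp n$. Iterating $n\mapsto m(n)$ reaches an index below $n_0$ in $O(\ln n)$ steps. If $\delta_n\to0$, this would give $\ln(1/\alpha_n)=o(\ln n)$, which is false. Thus $\delta_n\ge\delta>0$ for infinitely many $n$.

For these $n$, the interval $[\alpha_n,\alpha_{m(n)}]$ contains a subinterval of length $l=\delta\alpha_n/(3K+3)$ at distance at least $l$ from $S_n$. Let $N_n$ count the indices $k\in W_n$ with $\alpha_k$ in this subinterval. If (3.18) fails, then $\alpha_k-\alpha_{k+1}=o(n^{\mu-1})\alpha_n$ uniformly on $W_n$, so $N_n/n^{1-\mu}\to\infty$ along these $n$. But $\lambda_k\gtrsim1/n$ on $W_n$, so (3.16) gives $N_n\lesssim n^{1-\mu}$. This is a contradiction. $\square$

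Finally, we show that the loss also limits the accuracy that can be reached from noisy data. Let $E_n(\eta)$ be the supremum of $\|\tilde x_n-\hat x\|$ over $\mathcal P(\omega)$ and over $\xi\in H_2$ with $\|\xi\|\le\eta$. Here $\{\tilde x_n\}$ is generated by (1.3) from $x_0$ with $Q+\xi$ in place of $Q$. Thus $\inf_nE_n(\eta)$ is the worst-case error under the best a priori stopping rule.

**Corollary 3.8.** *Let $\omega(t)=t^\mu$ with $0<\mu\le1$, and assume (A1)–(A3). As $\eta\to0$,*

$$\inf_nE_n(\eta)\asymp\begin{cases}\eta^{2\mu/(2\mu+1)}&\text{under condition (iii) of Theorem 3.6},\\[2pt] \eta^{5\mu/(5\mu+3)}&\text{for the sequences of Theorem 3.4 with }a+b=1 .\end{cases}$$

*For $\mu=1$, these orders are $\eta^{2/3}$ and $\eta^{5/8}$.*

*Proof.* Put $h=\tilde x_k-x_k$ and $y=(I-P_Q)(A\tilde x_k-\xi)-Rx_k$. By (2.1), $\langle Ah-\xi,y\rangle\ge\|y\|^2$. Hence (2.5) gives

$$\|\tilde x_{k+1}-x_{k+1}\|^2\le(1-\lambda_k)\|\tilde x_k-x_k\|^2+\gamma_k\eta^2/\kappa .$$

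By induction, $\|\tilde x_n-x_n\|^2\le\eta^2/(\kappa\alpha_n)$.

For a matching bound, take $H_1=H_2=C=\mathbb R$, $A=\sqrt{\alpha_n}$, $Q=\{0\}$, $\xi=\eta$, and $x_0=0$. Then $\hat x=z_t=0$, and for $k<n$,

$$\tilde x_{k+1}\ge(1-2\lambda_k)\tilde x_k+\gamma_k\sqrt{\alpha_n}\,\eta\ge0 .$$

For $n\ge n_0$, we have $\prod_{k\in W_n}(1-2\lambda_k)\ge27^{-4/3}=1/81$ and $\sum_{k\in W_n}\gamma_k\ge1/(B\alpha_n)$. Thus $\tilde x_n\ge\eta/(81B\sqrt{\alpha_n})$. Since also $E_n(\eta)\ge E_n$,

$$E_n(\eta)\asymp E_n+\eta/\sqrt{\alpha_n},\qquad n\ge n_0,$$

uniformly in $\eta$.

In the two cases, $E_n\asymp\alpha_n^{p}$ with $p=\mu$ and $p=5\mu/6$, respectively. The ratios $\alpha_{n-1}/\alpha_n$ are bounded, and indices below $n_0$ are irrelevant as $\eta\to0$ by Lemma 2.4. Minimizing over $n$ therefore gives the order $\eta^{2p/(2p+1)}$. $\square$
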